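# Complexity of Network Reachability and Tarski's Problem for Randomly Perturbed Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exact verification of neural networks with transcendental activations runs into Tarski's exponential function problem, and for the sigmoid not even decidability is known. We show that arbitrarily little noise on the activation removes this obstacle. Let $f$ belong to a class of admissible functions that contains sigmoid, tanh, softplus, SiLU and GELU. Add to $f$, once and for all, a small random analytic function with an explicit distribution. Almost surely, reachability for the resulting activation is $\exists\mathbb R$-hard, and it reduces to the Existential Theory of the Reals in polynomial time, given access to approximate values of the activation. With the same access, each fixed quantifier level of the real field expanded by the activation reduces in polynomial time to the same level without it, and the full theory is decidable in doubly exponential time. The reason is that the activation can be replaced by an algebraic approximation without changing the truth of any short sentence. We also give an explicit entire transcendental function for which the level-by-level reductions need no oracle. The unperturbed sigmoid is not covered.

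## 1 Introduction

The reachability problem asks whether a neural network maps some point of one given polyhedron into another. It is the basic task in formal verification of networks, and its complexity depends on the activation function. For ReLU it is NP-complete [13, 20]. Wurm [24] identified it with a constraint satisfaction problem over the reals. He proved $\exists\mathbb R$-completeness for non-linear polynomial activations and $\exists\mathbb R$-hardness for several transcendental ones. He then asked how the sigmoid relates to the Existential Theory of the Reals (ETR), and whether the transcendental problems admit upper bounds such as PSPACE, exponential time or decidability.

The difficulty is arithmetic. Isac et al. [9] showed that verification for a certain set of activations including the sigmoid is equivalent to Tarski's exponential function problem, and Hankala et al. [8] did the same for training sigmoid networks. That problem is known to be decidable only under Schanuel's conjecture or a weak form of it [16]. One way around exact verification is to study a robust variant instead, as in [3].

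Logicians have found another way around. Jones and Servi [11] proved decidability of the real field with a generic computable power function. Miller [17] proved it for generic computably smooth families of restricted analytic functions. These theorems are the closest predecessors of ours, and they come without complexity bounds.

Here we keep the problem exact and the instances worst-case, and determine the complexity for a typical activation. We start with an *admissible* function $f$, for instance the sigmoid or GELU, and add a random analytic function of absolute value at most $\varepsilon$. For almost every outcome $f_\omega$ we prove the following.

- A sentence of length $n$ with $k$ quantifier blocks keeps its truth value when $f_\omega$ is replaced by a suitable algebraic function that approximates it to $n^{O(k)}$ bits (Theorem 2).
- Given approximate values of $f_\omega$, each fixed quantifier level of the theory of $(\mathbb R;<,+,\cdot,f_\omega)$ reduces in polynomial time to the same level for the real field. The full theory is decidable in doubly exponential time (Theorem 3).
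- Reachability for $f_\omega$ and the identity is $\exists\mathbb R$-hard and, given such values, reduces to ETR in polynomial time (Theorem 4). Inputs, depth and width are unrestricted. Interval verification, equivalence and training have corresponding upper bounds (Theorem 6).

Access to values of $f_\omega$ is necessary, since reachability instances can ask for them. For one explicit transcendental function no oracle is needed (Theorem 5). We prove no upper bound for the unperturbed sigmoid. In contrast to the smoothed analysis of [22], our instances are never perturbed: one draw of the activation serves all of them.

These results do not follow from error estimates. An instance may impose equations and define doubly exponentially small numbers, far below our approximation error. We show instead that the truth of a sentence can change only at functions that have a degenerate configuration of $n^{O(k)}$ points. At so few points the approximation error can be absorbed, exactly, into the first coefficients of the noise.

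Several ingredients have a history. Correcting a function at finitely many points by a polynomial is the idea behind Thom's transversality theorem. It was made quantitative by Yomdin (see [25]) and used for generic o-minimal structures in [15, 17]. Kaloshin and Hunt [12] combine Newton interpolation with random power series in dynamics. Our use of one more scale than the dimension follows Gabrielov and Vorobjov [7]. Compact normal forms for semialgebraic sentences were obtained by other means in [21]. The lower bound adapts the method of Miltzow and Schmiermann [19]; the upper bounds are our contribution.

Section 2 fixes the problems and the noise. Section 3 contains the main results, and Section 4 applies them to other verification tasks. Section 5 lists open questions. The longer proofs are in the Appendix.

## 2 Preliminaries and Perturbed Activation Functions

Networks are feedforward, with rational weights and biases, as in [24]. Each computation node applies an activation from a fixed set $F$ to an affine combination of the previous layer.

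**Definition 1.** Let $\mathcal N$ be an $F$-network, and let $A$ and $B$ be polyhedra given by rational linear inequalities.

a) $\mathrm{NNReach}(F)$ asks whether $\mathcal N(x)\in B$ for some $x\in A$.

b) $\mathrm{VIP}(F)$ asks whether $\mathcal N$ maps all of $A$ into the interior of $B$.

c) $\mathrm{NE}(F)$ asks whether two $F$-networks compute the same function.

Put $I=[-1,1]$. For $G\colon I\to\mathbb R$ let $\|G\|$ be the supremum norm, and let $\|G\|_N=\max_{0\le j\le N}\|G^{(j)}\|$. The map $\xi(u)=u/(1-u^2)$ is a bijection from $(-1,1)$ to $\mathbb R$. Its inverse $\iota$ is analytic and semialgebraic. O-minimality and the structure $\mathbb R_{\rm an}$ are recalled in Section 2.1.

**Definition 2.** a) A function $g\colon I\to\mathbb R$ is *admissible with exponent* $a\in\mathbb N_{\ge1}$ if

1. it is definable in an o-minimal expansion of $\mathbb R_{\rm an}$, and
2. for every integer $t\ge2$ there is a real polynomial $g_t$ of degree at most $t^a$ with $\|g-g_t\|\le2^{-t}$.

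b) An activation $f\colon\mathbb R\to\mathbb R$ is *admissible* if $f=s+g\circ\iota$, where $s$ is semialgebraic over $\mathbb Q$ and $g$ is admissible.

Every function analytic on a neighbourhood of $I$ satisfies a). The common smooth activations satisfy b).

**Proposition 1.** *The sigmoid, tanh, arctan, the Gaussian $e^{-x^2}$, softplus, SiLU, GELU and Mish are admissible.*

*Proof.* See Appendix 6.3. ∎

**Definition 3.** Fix $0<\varepsilon\le1$. Let $\omega_0,\omega_1,\dots$ be independent and uniform in $I$. For $f=s+g\circ\iota$ as above put
$$g_\omega(u)=g(u)+\varepsilon\sum_{i\ge0}2^{-i-1}\omega_iu^i,\qquad f_\omega=s+g_\omega\circ\iota .$$

The difference $f_\omega-f$ is analytic on $\mathbb R$ and bounded by $\varepsilon$. Every $g_\omega$ is admissible with exponent $2a$: approximate it by $g_{t+1}$ plus the noise terms with $i\le t$.

An algorithm *relative to* a function may ask for its value at a rational point with error $2^{-t}$, where $t$ is written in unary.

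### 2.1 Basics on Real Sentences and O-minimality

An expansion of the real field is *o-minimal* if each definable subset of $\mathbb R$ is a finite union of points and intervals. Definitions may use real parameters. We use cell decomposition, dimension and uniform finiteness from [6]. The expansion $\mathbb R_{\rm an}$ by all restricted analytic functions is o-minimal.

For $G\colon I\to\mathbb R$, extended by zero, let $\mathbb R_G=(\mathbb R;<,+,\cdot,0,1,G)$. We call $G$ *tame* if it is continuous on $I$ and $\mathbb R_G$ is o-minimal. Polynomials and admissible functions are tame.

The *$\Sigma_k$-theory* of a structure consists of its true prenex sentences with $k$ alternating quantifier blocks, the first one existential. The problems that reduce in polynomial time to the $\Sigma_k$-theory of the real field form the class $\Sigma_k\mathbb R\subseteq\mathrm{PSPACE}$, see [21]. For $k=1$ the theory is ETR and the class is $\exists\mathbb R$. The complementary class is $\forall\mathbb R$. Reductions are many-one unless stated otherwise.

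**Definition 4.** A *normal sentence* with $k\ge1$ blocks has the form
$$\varphi=Q_1x^1\in I^{r_1}\ \cdots\ Q_kx^k\in I^{r_k}\ \psi .$$
Here $\psi$ is a Boolean combination of atoms $p(x_1,\dots,x_m,G(x_1),\dots,G(x_m))>0$, where $x_1,\dots,x_m$ are all the variables and $p$ is an integer polynomial. The *size* $n$ of $\varphi$ is its bit length, with monomials written out as products. Thus $n$ bounds $k$, $m$, the degrees and the number of atoms.

Every prenex sentence can be made normal in polynomial time, uniformly in $G$ and with the same block structure. First name all subterms by new variables in the last block. Then replace each real variable by $\xi(u)$, guarded by $-1<u<1$, and clear denominators. To evaluate $G$ at $y\in I$, use a further variable $z\in I$ in the last block with $z=y$. Naming $s(x)$ and $\iota(x)$ in the same way turns sentences about $f_\omega$ into normal sentences about $g_\omega$.

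## 3 Complexity Results for Reachability

Everything rests on the following deterministic statement. We identify $q\in\mathbb R^N$ with the polynomial $\sum_{i<N}q_iu^i$.

**Theorem 1 (Stability).** *There is an absolute constant $\gamma$ with the following property. Let $\varphi$ be a normal sentence of size $n$ with $k$ blocks, let*
$$d\ge N\ge N_\varphi:=2(n+1)^{2k+3},$$
*and let $P$ be a real polynomial of degree at most $d$. Then there are sets $B_\delta\subseteq\mathbb R^N$, increasing with $\delta>0$, such that:*

*a) If $q\notin B_\delta$, then $\varphi$ has the same truth value in $\mathbb R_G$ for all tame $G\in C^N(I)$ with $\|G-P-q\|_N\le\delta/8$.*

*b) If $q$ is uniform in an axis-parallel box with all sides at least $\rho$, then $\Pr[q\in B_\delta]\le d^{\gamma N}\delta/\rho$.*

*c) The condition $q\in B_\delta$ is expressed by a formula of length $2^{d^{O(1)}}$ over the real field, whose free variables are $q$, $\delta$ and the coefficients of $P$.*

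*Proof.* See Appendix 6.1. ∎

Part a) needs closeness of derivatives. For admissible functions this follows from uniform closeness.

**Lemma 1.** *For every $b\ge1$ there is $C_b$ such that the following holds for $N\ge1$ and $t\ge C_bN^2$. Suppose that for all $j\ge t$ there is a polynomial $G_j$ of degree at most $j^b$ with $\|G-G_j\|\le2^{-j}$. Then $G\in C^N(I)$ and $\|G-G_t\|_N\le2^{-t/2}$.*

*Proof.* Markov's inequality $\|p'\|\le(\deg p)^2\|p\|$, see [4], gives
$$\|G_{j+1}-G_j\|_N\le(j+1)^{2bN}2^{1-j}\le2^{-j/2-2}$$
for $j\ge C_bN^2$. Sum over $j\ge t$. ∎

In particular, admissible functions on $I$ are smooth.

**Theorem 2 (Transfer).** *Let $g$ be admissible, $0<\varepsilon\le1$ and $b\in\mathbb N$. For almost every $\omega$ there is a constant $C_\omega$ with the following property. Let $\varphi$ be any normal sentence, of size $n$ with $k$ blocks, and let $t\ge C_\omega(n+1)^{4k+6}$ be an integer. Then every polynomial $S$ of degree at most $t^b$ with $\|g_\omega-S\|\le2^{-t}$ satisfies*
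$$\mathbb R_{g_\omega}\models\varphi\iff\mathbb R_S\models\varphi .$$

*Proof.* Let $a$ be the exponent of $g$. We may assume $b\ge2a$. Fix a large integer $C\ge C_b$. For a sentence $\varphi$ put
$$N=N_\varphi,\qquad t_0=CN^2=4C(n+1)^{4k+6},\qquad d=t_0^{\,b},\qquad\delta=16\cdot2^{-t_0/2}.$$
Let $q$ be the sum of the noise terms with $i<N$. Let $P$ be $g_{t_0+1}$ plus the noise terms with $N\le i\le t_0$. Then $q$ is independent of $P$ and uniform in a box with sides at least $\varepsilon2^{-N}$.

The event $q\in B_\delta$ is measurable by Theorem 1 c). Conditioning on $P$ and applying b) gives
$$\Pr[q\in B_\delta]\le t_0^{\,b\gamma N}\,2^{N+4}\,2^{-t_0/2}/\varepsilon\le2^{-t_0/4}/\varepsilon .$$
Since $N\le\sqrt{t_0}$, the last inequality holds for all $\varphi$ once $C$ is large in terms of $b$.

Suppose $q\notin B_\delta$, and let $S$ be as in the statement for some $t\ge t_0$. Two applications of Lemma 1 give
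$$\|g_\omega-P-q\|_N\le2^{-t_0/2},\qquad\|g_\omega-S\|_N\le2^{-t_0/2}.$$
So $g_\omega$ and $S$ both lie within $\delta/8$ of $P+q$. Both are tame, and by Theorem 1 a) they agree on $\varphi$.

There are at most $2^n$ sentences of size $n$. Hence $C_\omega=4C$ works outside an event of probability at most
$$\sum_{n\ge1}2^{\,n-C(n+1)^{10}}/\varepsilon\le2^{-C}/\varepsilon .$$
This tends to $0$ as $C\to\infty$. ∎

**Theorem 3.** *Let $f$ be an admissible activation and $0<\varepsilon\le1$. For almost every $\omega$ the following hold relative to $f_\omega$.*

*a) For each fixed $k$, the $\Sigma_k$-theory of $(\mathbb R;<,+,\cdot,0,1,f_\omega)$ reduces in polynomial time to the $\Sigma_k$-theory of the real field.*

*b) The full first-order theory of this structure is decidable in doubly exponential time.*

*The same holds for $\mathbb R_{g_\omega}$ relative to $g_\omega$, for every admissible $g$.*

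*Proof.* Pass to a normal sentence $\varphi$ about $g_\omega$. Values of $g_\omega$ at rational points of $(-1,1)$ are available from $g_\omega=(f_\omega-s)\circ\xi$. Apply Theorem 2 with $b=4a$. The algorithm contains an integer $C_\omega\ge3$ as a constant and sets
$$t=C_\omega(n+1)^{4k+6},\qquad d=(t+4)^{2a}\le t^b,\qquad\eta=2^{-t-4}.$$

Cut $I$ into $2d^2$ equal intervals with midpoints $u_j$. By Markov's inequality, every polynomial $p$ of degree at most $d$ satisfies $\|p\|\le2\max_j|p(u_j)|$. Ask for numbers $y_j$ within $\eta$ of $g_\omega(u_j)$. By linear programming, find a rational polynomial $S$ of degree at most $d$ with $|S(u_j)-y_j|\le2\eta$ for all $j$.

This program is feasible, because some polynomial $S^*$ of degree at most $d$ has $\|g_\omega-S^*\|\le\eta$. Any solution has $\|S-S^*\|\le8\eta$, and therefore $\|g_\omega-S\|\le9\eta<2^{-t}$.

Substitute $S$ for $G$ in $\varphi$ and clear denominators. By Theorem 2 the truth value is unchanged, and so is the quantifier prefix. All this takes time polynomial in $t$, which proves a).

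For b), note that $t\le2^{O(n\log n)}$. The new sentence has at most $n$ variables, and its degrees and coefficient lengths are $2^{O(n\log n)}$. Cylindrical algebraic decomposition [2] decides it in time $2^{2^{O(n)}}$. ∎

The matching lower bound needs no randomness.

**Lemma 2.** *If $f$ is $C^4$ and not affine on some open interval, then $\mathrm{NNReach}(id,f)$ is $\exists\mathbb R$-hard.*

*Proof.* See Appendix 6.3. ∎

**Theorem 4.** *Let $f$ be an admissible activation and $0<\varepsilon\le1$. For almost every $\omega$ the following holds. Let $F$ consist of $id$, $f_\omega$ and finitely many functions semialgebraic over $\mathbb Q$. Then $\mathrm{NNReach}(F)$ is $\exists\mathbb R$-hard, and relative to $f_\omega$ it reduces to ETR in polynomial time. In particular it is in PSPACE relative to $f_\omega$.*

*Proof.* With a variable for each node, an instance becomes an existential sentence about $f_\omega$ of polynomial length. Theorem 3 gives the upper bound.

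For hardness, choose an open interval on which $s$ is smooth. Then $f_\omega$ is smooth there. Since $\iota$ is not affine on this interval, for fixed $(\omega_i)_{i\ne1}$ at most one value of $\omega_1$ makes $f_\omega$ affine on it. So Lemma 2 applies almost surely. ∎

*Remark 1.* Reachability instances can ask whether $f_\omega(x)\le y$ for rational $x$ and $y$, so binary search simulates the oracle. Hence, almost surely, $\mathrm{NNReach}(id,f_\omega)$ is polynomial-time Turing equivalent to ETR together with approximate evaluation of $f_\omega$. The oracle can also be replaced by polynomial advice, namely one polynomial $S$ for each input length.

A very rapidly converging series can take the place of the noise. This is modelled on Wilkie's Liouville functions, whose theory over the complex field was determined by Koiran [14]. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. Put $E_1=2$ and $E_{\nu+1}=\mathrm{tow}(E_\nu)$. Let $m_1,m_2,\dots$ be the sequence $0;\ 0,1;\ 0,1,2;\ \dots$, and define
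$$\Lambda(u)=\sum_{\nu\ge1}\lambda_\nu u^{m_\nu},\qquad\lambda_\nu=2^{-2^{E_\nu}} .$$
This function is entire and not a polynomial, hence transcendental. On $I$ it is computable in polynomial time.

**Theorem 5.** *Without any oracle, the following hold.*

*a) For each $k\ge1$, the $\Sigma_k$-theory of the real field expanded by $\Lambda|_I$ is $\Sigma_k\mathbb R$-complete.*

*b) Every admissible activation is a uniform limit of polynomial-time computable, non-semialgebraic activations $\tilde f$ for which $\mathrm{NNReach}(id,\tilde f)$ is $\exists\mathbb R$-complete.*

*Proof.* See Appendix 6.2. ∎

## 4 Interval Property, Network Equivalence and Training

Theorem 3 applies to every network property that has a short first-order description. In the training problem of [8], one asks for real weights that bring an arithmetic cost function on given data below, or to, a threshold.

**Theorem 6.** *Let $f$, $\varepsilon$ and $F$ be as in Theorem 4. For almost every $\omega$ there are polynomial-time reductions, relative to $f_\omega$,*

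*a) from $\mathrm{VIP}(F)$ and $\mathrm{NE}(F)$ to the complement of ETR,*

*b) from training of $F$-networks to ETR,*

*c) from surjectivity of $F$-networks to the $\forall\exists$-theory of the real field.*

*If $F$ contains ReLU and sign, then $\mathrm{VIP}(F)$ and $\mathrm{NE}(F)$ are also $\forall\mathbb R$-hard.*

*Proof.* A counterexample to VIP or NE is described by an existential sentence with a variable for each node. For training, use variables for the weights and for each pair of a node and a data point. Surjectivity says that for all outputs there exist suitable node values. Apply Theorem 3 to these sentences, in the last case to the negation.

By [24], $\mathrm{NNReach}(F)$ reduces to the complement of $\mathrm{VIP}(F)$ if ReLU is in $F$, and to the complement of $\mathrm{NE}(F)$ if sign and $id$ are in $F$. Hardness now follows from Theorem 4. ∎

## 5 Conclusion and Further Questions

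For almost every perturbation of an admissible activation, exact reachability has the complexity of ETR together with evaluation of the activation. The corresponding upper bound holds at every fixed quantifier level. An admissible activation that is harder than this is therefore an exception of measure zero among its own perturbations. Several questions remain.

1.) Is the sigmoid such an exception? It obeys functional equations that polynomial approximations violate, so Theorem 2 cannot hold for it as stated.

2.) Can the exponent $4k+6$ be lowered enough to make the replacement useful in verification tools?

3.) Do the results extend to activations whose number of arguments grows with the network, such as softmax?

## References

1. M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is ∃ℝ-complete. *J. ACM* 69, 2022.
2. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry.* 2nd ed., Springer, 2006.
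3. O. Bournez, J. Cohen, A. Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840.
4. E. W. Cheney. *Introduction to Approximation Theory.* McGraw-Hill, 1966.
5. F. H. Clarke. *Optimization and Nonsmooth Analysis.* Wiley, 1983.
6. L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
7. A. Gabrielov, N. Vorobjov. Approximation of definable sets by compact families, and upper bounds on homotopy and homology. *J. London Math. Soc.* 80, 2009.
8. T. Hankala, M. Hannula, J. Kontinen, J. Virtema. Complexity of neural network training and ETR: Extensions with effectively continuous functions. arXiv:2305.11833.
9. O. Isac, Y. Zohar, C. Barrett, G. Katz. DNN verification, reachability, and the exponential function problem. arXiv:2305.06064.
10. G. Jeronimo, D. Perrucci, E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM J. Optim.* 23, 2013.
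11. G. Jones, T. Servi. On the decidability of the real field with a generic power function. *J. Symb. Logic* 76, 2011.
12. V. Kaloshin, B. Hunt. Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms I. *Ann. of Math.* 165, 2007.
13. G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. CAV 2017.
14. P. Koiran. The theory of Liouville functions. *J. Symb. Logic* 68, 2003.
15. O. Le Gal. A generic condition implying o-minimality for restricted $C^\infty$-functions. *Ann. Fac. Sci. Toulouse* 19, 2010.
16. A. Macintyre, A. J. Wilkie. On the decidability of the real exponential field. In *Kreiseliana*, A K Peters, 1996.
17. D. J. Miller. Constructing o-minimal structures with decidable theories using generic families of functions from quasianalytic classes. arXiv:1008.2575.
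18. J. Milnor. On the Betti numbers of real varieties. *Proc. AMS* 15, 1964.
19. T. Miltzow, R. F. Schmiermann. On classifying continuous constraint satisfaction problems. arXiv:2106.02397.
20. M. Sälzer, M. Lange. Reachability is NP-complete even for the simplest neural networks. arXiv:2108.13179.
21. M. Schaefer, D. Štefankovič. Beyond the existential theory of the reals. arXiv:2210.00571.
22. M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375.
23. P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 1999.
24. A. Wurm. Complexity of reachability problems in neural networks. Preprint, 2023.
25. Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis.* Springer LNM 1834, 2004.

## 6 Appendix

### 6.1 Proof of Theorem 1

We first express the truth of $\varphi$ by the sign of a continuous min-max value. Then we show that this value is a critical value of a small system of equations. Finally we show that a given critical value rarely occurs.

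**Neighbourhoods.** For $X\subseteq\mathbb R^N$ and $\delta>0$ put $X_0=X$ and $X_i=X_{i-1}+[-\delta,\delta]\mathbf e_i$. Thus $X^\delta:=X_N=X+[-\delta,\delta]^N$.

**Lemma 3.** *Let $X$ be definable in an o-minimal structure. Suppose each $X_{i-1}$ meets each line parallel to $\mathbf e_i$ in at most $K$ components. If $q$ is uniform in an axis-parallel box with sides at least $\rho$, then $\Pr[q\in X^\delta\setminus X]\le2NK\delta/\rho$.*

*Proof.* On each line parallel to $\mathbf e_i$, the set $X_i\setminus X_{i-1}$ has length at most $2K\delta$. Apply Fubini's theorem and sum over $i$. ∎

**Truth as a sign.** A property of $c=(c_1,\dots,c_L)\in(0,1)^L$ holds *eventually* if it holds for all sufficiently small $c_1$, all $c_2$ sufficiently small depending on $c_1$, and so on. If finitely many properties hold eventually, so does their conjunction, and in particular they have a common solution. In an o-minimal structure, either a definable property or its negation holds eventually. Note that "eventually" is expressible in first-order logic.

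**Lemma 4.** *In an o-minimal expansion of the real field, let $X$ be compact and definable with $\dim X\le e$. Let $(D_c)$ be a definable family of closed sets such that each point of $X$ is eventually outside $D_c$. Then, eventually in the concatenated tuple $(c^0,\dots,c^e)$,*
$$X\cap D_{c^0}\cap\dots\cap D_{c^e}=\emptyset .$$

*Proof.* Let $Y$ be the set of $y\in X$ such that each ball around $y$ eventually meets $X\cap D_c$. It is closed and definable. Each point of $X\setminus Y$ has a neighbourhood that eventually misses $X\cap D_c$.

We claim that $\dim Y<e$. Otherwise, by cell decomposition, $Y$ contains a set $U$ that is open in $X$ and definably homeomorphic to $(0,1)^e$. If $e=0$, then $U$ is an isolated point of $X$, and $U\subseteq Y$ contradicts the hypothesis.

If $e>0$, identify $U$ with $(0,1)^e$. Apply Lemma 3 to $U\cap D_c$ and to $U\setminus D_c$ in the box $[\frac14,\frac34]^e$. By uniform finiteness, $K$ can be chosen independently of $c$ and $\delta$. So there is $\delta<\frac14$ such that for every $c$ some cube of side $2\delta$ in $U$ lies inside $D_c$ or misses $D_c$. The same then holds for one of the finitely many open cubes of the grid of width $\delta$.

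Consequently one fixed grid cube has this property eventually. Its centre is eventually outside $D_c$, so the whole cube eventually misses $D_c$. The cube is open in $X$, so its centre is not in $Y$. This contradiction proves the claim.

Now use induction on $e$. Eventually in $(c^0,\dots,c^{e-1})$, the compact set $X'=X\cap D_{c^0}\cap\dots\cap D_{c^{e-1}}$ misses $Y$. For $e=0$ this holds because $Y=\emptyset$, and otherwise it is the induction hypothesis for $Y$. Cover $X'$ by finitely many neighbourhoods that eventually miss $X\cap D_c$. Then $X'\cap D_{c^e}=\emptyset$ eventually in $c^e$. ∎

Write $\psi$ in disjunctive normal form; its length will not matter. Replace a literal $p>0$ by $p-c$ and a literal $\neg(p>0)$ by $c-p$, with one parameter $c$. Replace $\wedge$ by $\min$ and $\vee$ by $\max$. Call the result $h_k(x^1,\dots,x^k;c)$.

For $i=k,\dots,1$ and $x=(x^1,\dots,x^{i-1})$ put
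$$h_{i-1}(x;c^0,\dots,c^{r_i})=\max_{y\in I^{r_i}}\ \min_{0\le j\le r_i}h_i(x,y;c^j)$$
if $Q_i=\exists$. If $Q_i=\forall$, exchange $\max$ and $\min$. Each $c^j$ is a separate copy of the parameter tuple of $h_i$.

The final value $v(G;c):=h_0$ has $L=\prod_i(r_i+1)\le(n+1)^k$ parameters. For fixed $c$ it is continuous in $G\in C(I)$.

**Lemma 5.** *Let $G$ be tame. If $\mathbb R_G\models\varphi$, then $v(G;c)>0$ eventually. Otherwise $v(G;c)<0$ eventually.*

*Proof.* By downward induction on $i$ we prove the same for $h_i$ and the part of $\varphi$ following block $i$, at each fixed assignment in $I$ of the free variables. For $i=k$ it is immediate.

Let $Q_i=\exists$ and fix $x$. If there is a witness $y$, then all $h_i(x,y;c^j)$ are eventually positive, and so is $h_{i-1}$. If there is none, apply Lemma 4 to $X=I^{r_i}$ and $D_c=\{y\in X:h_i(x,y;c)\ge0\}$. Eventually the minimum over $j$ is negative for every $y$. The maximum over $y$ is attained, so it is negative too. The case $Q_i=\forall$ follows by changing signs. ∎

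**Critical systems.** Put $\ell=(n+1)^{2k+2}$ and $M=n\ell$, so that $2M\le N$. A *term* is an expression
$$\pm\bigl(p(z_{j_1},\dots,z_{j_m},G(z_{j_1}),\dots,G(z_{j_m}))-c_l\bigr),$$
where $p$ occurs in $\varphi$ and $l\le L$. A *system* is a list $T_1,\dots,T_\ell$ of terms in the variables $z_1,\dots,z_M$.

For $G\in C^1(I)$, call $\tau$ a *critical value* of the system if there are $z\in I^M$ and weights $w_i\ge0$ with sum $1$ such that
$$T_i(z)=\tau\quad(i\le\ell),\qquad(1-z_j^2)\sum_iw_i\frac{\partial T_i}{\partial z_j}(z)=0\quad(j\le M).\tag{1}$$
Condition (1) depends on $G$ only through the values of $G$ and $G'$ at the coordinates of $z$.

**Lemma 6.** *For all $G\in C^1(I)$ and all $c$, the number $v(G;c)$ is a critical value of some system.*

*Proof.* Extend $G$ to a $C^1$ function on $\mathbb R$. All functions in the construction of $v$ are then defined and locally Lipschitz on a whole Euclidean space.

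For a locally Lipschitz function $h$, Clarke's gradient $\partial h(x)$ is the convex hull of all limits of gradients of $h$ at points tending to $x$. It is non-empty and compact, $\partial(-h)=-\partial h$, and for every direction $\alpha$
$$\liminf_{\theta\downarrow0}\frac{h(x+\theta\alpha)-h(x)}\theta\ge\min_{\zeta\in\partial h(x)}\zeta\cdot\alpha ;\tag{2}$$
see [5, Sections 2.1 and 2.5].

A *$\mu$-certificate* for a vector $\zeta$, with respect to $h$ and $x$, consists of $\mu$ terms $T_i$ in $x$ and auxiliary variables $z$, values in $I$ for $z$, and weights $w_i\ge0$ with sum $1$, such that for all $i$ and $j$
$$T_i(x,z)=h(x),\qquad\sum_iw_i\nabla_xT_i=\zeta,\qquad(1-z_j^2)\sum_iw_i\frac{\partial T_i}{\partial z_j}=0 .$$
At most $n\mu$ auxiliary variables occur. Say that $h$ has *rank* $\mu$ if, for every $x$, every element of $\partial h(x)$ has a $\mu$-certificate. A term has rank $1$, and negation preserves rank.

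*Claim.* Let finitely many functions $H_l(x,y)$ have rank $\mu$, where $x$ has at most $n$ coordinates and $y$ has $r\ge0$ coordinates. Then $h(x)=\max_l\max_{y\in I^r}H_l(x,y)$ has rank $(n+1)\mu$.

Let $h$ be differentiable at $x$, and let $(l,y)$ attain the maximum. Call a coordinate $j$ *interior* if $|y_j|<1$. Let $\alpha$ be arbitrary and $\beta$ be supported on the interior coordinates. For small $\theta\ge0$ we have $h(x+\theta\alpha)\ge H_l(x+\theta\alpha,y+\theta\beta)$, with equality at $\theta=0$. By (2),
$$\nabla h(x)\cdot\alpha\ge\min_{(\zeta,\eta)\in\partial H_l(x,y)}(\zeta\cdot\alpha+\eta\cdot\beta).$$
By convex separation, some $(\zeta,\eta)\in\partial H_l(x,y)$ has $\zeta=\nabla h(x)$ and $\eta_j=0$ for all interior $j$. Take a certificate for it and count $y$ among the auxiliary variables. This is a $\mu$-certificate for $\nabla h(x)$.

Up to renaming there are finitely many lists of $\mu$ terms, and $(z,w)$ ranges over a compact set. Hence limits of gradients also have $\mu$-certificates. By Carathéodory's theorem, each element of $\partial h(x)$ is a convex combination of $n+1$ such limits. Concatenate their certificates, with disjoint auxiliary variables, and multiply the weights by the coefficients of the combination. This proves the claim. The argument also applies when $x$ is the empty tuple.

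By negation, the claim holds for minima too. The value $v$ is built from terms by $2k+2$ layers of maxima and minima. So it has rank $\ell$ as a function on $\mathbb R^0$, and a certificate for it is exactly (1). ∎

**The exceptional set.** Let $Z_{c,\tau}$ be the set of $q\in\mathbb R^N$ such that $\tau$ is a critical value of some system for the function $P+q$. This is a semialgebraic family.

**Lemma 7.** *For each $c$ and all but finitely many $\tau$, a uniform point of a box with sides at least $\rho$ lies in $Z_{c,\tau}^\delta$ with probability at most $d^{\gamma N}\delta/\rho$, where $\gamma$ is absolute.*

*Proof.* Fix $c$, $q$ and a system. The solutions $(z,w,\tau)$ of (1) form a finite union of connected $C^1$ manifolds. Along a $C^1$ path in one of them, every $T_i(z)$ has derivative $\dot\tau$. Therefore
$$\dot\tau=\sum_j\dot z_j\sum_iw_i\frac{\partial T_i}{\partial z_j}=0 .$$
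Indeed, the inner sum vanishes if $|z_j|<1$, and $\dot z_j=0$ if $z_j=\pm1$ at an interior time of the path. So there are finitely many critical values for each $q$. It follows that $\{(q,\tau):q\in Z_{c,\tau}\}$ has dimension at most $N$. Hence $Z_{c,\tau}$ has measure zero for all but finitely many $\tau$.

It remains to bound $K$ in Lemma 3 for $X=Z_{c,\tau}$. The number of systems is at most
$$(2nLM^n)^\ell\le N^{(n+2)\ell}\le N^N .$$
The part of $X_{i-1}$ on a given line that comes from one system is the projection of a set in at most $2N$ variables. These variables are $z$, $w$, the $i-1$ shifts and the position on the line. The set is defined by $O(N)$ weak inequalities of degree at most $nd+2$.

By Milnor's bound [18], a subset of $\mathbb R^r$ defined by weak polynomial inequalities with degree sum $\Delta$ has at most $(\Delta+2)^r$ components. Since $n\le N\le d$, we get $K\le d^{O(N)}$. Lemma 3 now gives the estimate. ∎

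*Proof of Theorem 1.* Define
$$B_\delta=\{q\in\mathbb R^N: q\in Z_{c,\tau}^\delta\text{ eventually in }(c_1,\dots,c_L,\tau)\}.$$
This set increases with $\delta$. Writing out the definition, with a disjunction over all systems, gives c).

The indicator of $B_\delta$ is the iterated pointwise limit of the indicators of $Z^\delta_{c,\tau}$, with $\tau\downarrow0$ taken first. Lemma 7 and bounded convergence give b).

For a), let $q\notin B_\delta$. Then $q\notin Z_{c,\tau}^\delta$ eventually. Consider any $(c,\tau)$ with this property, and let
$$\mathcal G=\{G\in C^N(I):\|G-P-q\|_N\le\delta/8\}.$$
We show that $v(G;c)\ne\tau$ for all $G\in\mathcal G$.

Suppose $v(G;c)=\tau$. By Lemma 6, some system satisfies (1) at a point $z\in I^M$. Let $q'$ be the Hermite interpolant that matches $W=G-P-q$ and $W'$ at the distinct coordinates of $z$. Its degree is less than $2M\le N$.

In Newton's form of $q'$, the divided difference of order $j$ has absolute value at most $\|W^{(j)}\|/j!$. It multiplies a product of $j$ factors $u-z_i$, whose coefficients have absolute sum at most $2^j$. So each coefficient of $q'$ has absolute value at most
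$$\frac\delta8\sum_{j\ge0}\frac{2^j}{j!}<\delta .$$
The functions $P+q+q'$ and $G$ have the same values and first derivatives at the coordinates of $z$. Hence (1) holds for $P+q+q'$, that is, $q+q'\in Z_{c,\tau}$. This contradicts $q\notin Z^\delta_{c,\tau}$.

Since $\mathcal G$ is convex and $v$ is continuous, $v(G;c)-\tau$ has constant sign on $\mathcal G$.

Now let $G_1,G_2\in\mathcal G$ be tame. By Lemma 5, eventually in $(c,\tau)$, the number $v(G_i;c)-\tau$ is positive if $\mathbb R_{G_i}\models\varphi$ and negative otherwise. Choose $(c,\tau)$ for which this holds for both functions and also $q\notin Z_{c,\tau}^\delta$. The two signs agree, so the two truth values agree. ∎

### 6.2 Proof of Theorem 5

Rapidly decreasing numbers behave like the parameters of the previous subsection.

**Lemma 8.** *Let $H\in\mathbb Z[y_1,\dots,y_J]$ have degree at most $D\ge1$ and coefficients of absolute sum at most $2^D$. Let $y_\nu=2^{-2^{b_\nu}}$ for integers $0=b_0<b_1<\dots<b_J$, and suppose $b_\nu-b_{\nu-1}\ge\log_2(4D)$ for all $\nu>i$. Then $H(y)$ has the sign that $H(y_1,\dots,y_i,c)$ has eventually in $c$. Zero counts as a sign.*

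*Proof.* Use induction on $J\ge i$, the case $J=i$ being trivial. Expand $H$ in powers of its last variable and evaluate the coefficients at $y_1,\dots,y_{J-1}$. With $y_0=\frac12$, each value is an integer multiple of $y_{J-1}^D$. Their absolute sum is at most $2^D\le y_{J-1}^{-D}$. Since $y_J\le y_{J-1}^{4D}$, the lowest non-zero coefficient determines the sign of $H(y)$. By induction, all coefficients have their eventual signs. ∎

*Proof of Theorem 5.* a) Hardness is trivial. Let $\varphi$ be a normal sentence of size $n$ with $k$ blocks. Let $N$ be the maximum of $N_\varphi$ and a sufficiently large absolute constant, and put $J=N(N+1)/2$.

*Step 1: truncating the series.* The terms of $\Lambda$ with $J-N<\nu\le J$ have exponents $0,\dots,N-1$. Let $q$ be their sum, and let $P$ be the sum of the earlier terms. Put $\delta=\sqrt{\lambda_{J+1}}=2^{-2^{E_{J+1}-1}}$. Then
$$\|\Lambda-P-q\|_N\le\sum_{\nu>J}\nu^N\lambda_\nu\le\delta/8 .$$

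Apply Theorem 1 with $d=N$. By c) and quantifier elimination, the condition $q\in B_\delta$ depends on the signs of finitely many integer polynomials in $(\lambda_1,\dots,\lambda_J,\delta)$. Their parameter $D$ in Lemma 8 is bounded by a fixed elementary function of $N$. From index $J-N+1$ on, the gaps of the sequence $E_1,\dots,E_J,E_{J+1}-1$ exceed $\log_2(4D)$, since $N$ is large. So the condition has the truth value that it has eventually in $(q_0,\dots,q_{N-1},\delta)$, with $P$ fixed.

That value is false. By b), the semialgebraic set $\bigcap_\delta B_\delta$ has measure zero, so it lies in the zero set of a non-zero polynomial. Eventually $q$ is outside this zero set, and then $q\notin B_\delta$ for all small $\delta$.

By a), $\varphi$ has the same truth value for $\Lambda$ as for $\sum_{\nu\le J}\lambda_\nu u^{m_\nu}$.

*Step 2: shortening the coefficients.* Substitute $\sum_{\nu\le J}y_\nu u^{m_\nu}$ for $G$ in $\varphi$, with free variables $y_\nu$. The resulting formula has length polynomial in $n$ and a fixed number of blocks. By [2, Theorem 14.16], it is equivalent to a quantifier-free formula whose integer polynomials have degree and coefficient length $2^{n^{O(1)}}$. We do not compute that formula. We only use that an integer $\Gamma\ge\log_2(4D)$, polynomial in $n$, serves for all its polynomials in Lemma 8.

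Put $E_0=E'_0=0$ and
$$E'_\nu=E'_{\nu-1}+\min(E_\nu-E_{\nu-1},\Gamma).$$
The gaps of $(E_\nu)$ do not decrease. So the two sequences agree up to some index, and after it both have gaps at least $\Gamma$. By Lemma 8, the formula has the same truth value at $y_\nu=\lambda_\nu$ as at $y_\nu=2^{-2^{E'_\nu}}$.

The latter numbers arise from $\frac12$ by at most $J\Gamma$ squarings. Naming the intermediate results in the last block gives, in polynomial time, an equivalent sentence over the real field with the same block structure.

b) Given $f=s+g\circ\iota$, take $\tilde f=s+(S+\eta\Lambda)\circ\iota$, with $S\in\mathbb Q[u]$ close to $g$ and $\eta>0$ rational and small. Its values at rational points can be approximated in polynomial time. Reachability instances for $\tilde f$ are existential sentences about $\Lambda|_I$, so a) gives membership in $\exists\mathbb R$. Since $\Lambda$ is transcendental, $\tilde f$ is not semialgebraic on any interval. It is smooth on some interval, so Lemma 2 gives hardness. ∎

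### 6.3 Proofs of Proposition 1 and Lemma 2

*Proof of Proposition 1.* For the four bounded functions take $s=0$. The other four are
$$\log(1+e^x),\qquad\frac x{1+e^{-x}},\qquad x\Phi(x),\qquad x\tanh\log(1+e^x),$$
where $\Phi$ is the normal distribution function. For these take $s(x)=x(1+\iota(x))/2$. Then
$$s(\xi(u))=\frac u{2(1-u)},\qquad\xi(u)-s(\xi(u))=\frac u{2(1+u)} .$$
In all cases let $g=(f-s)\circ\xi$, extended continuously to $I$. The Pfaffian closure of $\mathbb R_{\rm an}$ is o-minimal and defines $\exp$ and $\Phi$ [23]. So it defines $g$.

The function $g$ is analytic on $(-1,1)$. Near $\pm1$ it is the sum of a function analytic at $\pm1$ and a function $h\circ\xi$. Here $h$ is holomorphic and $O(e^{-|x|/2})$ for large $|x|$ in the sector $|\arg(\pm x)|\le\pi/8$. For arctan, $h=0$.

Let $\varrho=1-|u|$ be small. The map $\xi$ sends the disc of radius $\varrho/10$ around $u$ into this sector, with $|\xi|\ge1/(3\varrho)$. Cauchy's estimate gives
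$$|(h\circ\xi)^{(j)}(u)|\le O(1)\,j!\,(10/\varrho)^je^{-1/(6\varrho)}\le O(1)\,60^j(j!)^2 .$$
So $g$ is smooth on $I$, with $\|g^{(j)}\|\le A^{j+1}(j!)^2$ for some $A\ge1$.

By Jackson's theorem [4], for $d\ge2j$ some polynomial of degree at most $d$ approximates $g$ within $(\pi/d)^j\|g^{(j)}\|$. For $d\ge2\pi Aj^2$ this error is at most $A2^{-j}$. Thus degree $O(t^2)$ suffices for error $2^{-t}$. ∎

*Proof of Lemma 2.* By [24], it suffices to encode an $\exists\mathbb R$-hard problem by rational linear constraints and constraints $y=f(x)$. Solvability of systems of equations $x=1$, $x+y=z$ and $xy=1$, with all variables in $[\frac12,2]$, is $\exists\mathbb R$-complete [1]. If such a system of length $n$ has no solution, then every point of the box violates some equation by at least $2^{-2^{n^{O(1)}}}$. This is the lower bound of [10] for non-zero minima, applied to the sum of the squared violations.

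Choose a rational $x_0$ in the given interval with $f''(x_0)\ne0$. Choose a rational $\lambda$ with $\kappa:=\lambda f''(x_0)\in(\frac12,1)$. Our constraints can express
$$Q(u)=\lambda\bigl(f(x_0+u)+f(x_0-u)-2f(x_0)\bigr).$$
By Taylor's theorem there are a rational $\delta_0\in(0,\frac12]$ and an integer $A\ge1$ such that for $|u|\le4\delta_0$
$$u^2/2\le Q(u)\le u^2,\qquad|Q(u)-\kappa u^2|\le Au^4 .$$
Introduce variables $\delta_{i+1}=Q(\delta_i)$, and put $\delta=\delta_r$ and $\theta=\delta_{r+2}$, with $r$ chosen below. Then $0<\delta\le2^{-2^r}$ and $\delta^4/8\le\theta\le\delta^4$.

Represent each variable $x$ by $X=\delta x$, subject to $\delta/2\le X\le2\delta$. Replace $x=1$ by $X=\delta$ and $x+y=z$ by $X+Y=Z$. Replace $xy=1$ by
$$|Q(X+Y)-Q(X-Y)-Q(2\delta)|\le2400A\theta .$$
The expression between the bars differs from $4\kappa\delta^2(xy-1)$ by at most $300A\delta^4$. So every solution of the original system satisfies the new constraints. Conversely, the new constraints force the linear equations exactly and give $|xy-1|\le1350A\delta^2$. For a suitable $r$ polynomial in $n$ this is below the gap above, so the original system has a solution. ∎
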